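\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\tE}{\widetilde{\mathcal{E}}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\hh}{\mathsf{H}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}

\title{Restoring the block structure of port-Hamiltonian pencils:
sharp bounds in terms of the stability radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
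A small perturbation destroys the zero blocks in the even pencil of a
port-Hamiltonian descriptor system, and a congruence restores them. We ask to
what extent the stability radius $\rho$ alone controls this congruence, for
asymptotically stable systems with $E>0$. We show that the congruence exists for
all even perturbations of norm less than $\rho$, and that this threshold is exact.
If only the constant coefficient is perturbed, by a fraction $\gamma<1$ of the
corresponding radius, then the deflating subspaces that form the congruence
rotate by at most $2\arctan\gamma$ in the energy inner product, and by at most
$\pi\gamma/2$ if $E=I$. Both bounds are best possible for every $\gamma$, and
neither depends on the dimension or on the departure from normality. When both
coefficients are perturbed, the condition number in the Frobenius norm lies
between $1/(\sqrt2\rho)$ and $\sqrt{2\kappa(E)}/\rho$. For $\|E\|_2=1$ its worst
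case is of order $\rho^{-3/2}$. An estimate proposed by Mehrmann and Van Dooren
is thus correct within a factor two for $E=I$, but can fail by an unbounded factor
for descriptor systems.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about the perturbation theory of even pencils that belong to
descriptor systems
\begin{equation}\label{system}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $E,A\in\mathbb C^{n\times n}$, $B,C^\hh\in\mathbb C^{n\times m}$ and
$D\in\mathbb C^{m\times m}$. Mehrmann and Van Dooren \cite{MehV21} showed that
such a pencil, once perturbed, can be brought back to its block form by a
congruence close to the identity. The congruence determines the backward errors
in their analysis, and it also maps the eigenvectors of one pencil to those of
the other. Our aim is to find out exactly how large it can be.

We write $M^\hh$ for the conjugate transpose, $\imath$ for the imaginary unit,
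$|x|$ for the Euclidean norm of a vector, and $\|M\|_2$, $\|M\|_F$,
$\sigma_{\min}(M)$ for the 2-norm, the Frobenius norm and the smallest singular
value of a matrix. We put $\|(M_1,M_2)\|_F^2:=\|M_1\|_F^2+\|M_2\|_F^2$.
Inequalities between Hermitian matrices refer to the semidefinite order. For
$E>0$ we set
\[
\kappa(E):=\|E\|_2\|E^{-1}\|_2,\qquad \|Y\|_E:=\|E^{1/2}YE^{-1/2}\|_2 ,
\]
so that $\|Y\|_E$ is the operator norm induced by the energy $x^\hh Ex$. For a
vector function $q$ on $[0,\infty)$, $\|q\|$ is its $L^2$ norm, and $H^1$ is the
Sobolev space with norm $\|q\|_1:=(\|q\|^2+\|\dot q\|^2)^{1/2}$.

\subsection{Port-Hamiltonian systems and their even pencils}
The system \eqref{system} is \emph{port-Hamiltonian (pH)} if
\[
E=E^\hh\ge0,\qquad
\begin{bmatrix}-A-A^\hh & C^\hh-B\\ C-B^\hh & D+D^\hh\end{bmatrix}\ge0 .
\]
We call a pencil $sE-A$ \emph{stable} if $E$ is invertible and all eigenvalues
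have negative real part. As in the main results of \cite{MehV21},
\emph{we assume throughout that $E=E^\hh>0$ and that $sE-A$ is stable}. We call
$sE-A$ \emph{dissipative} if moreover $A+A^\hh\le0$. This holds for every pH
system, and it is the only further property of such systems that we use. The
matrix $A+A^\hh$ may be singular.

Passivity is tested with the even pencil
\begin{equation}\label{full}
s\begin{bmatrix}0&E&0\\-E&0&0\\0&0&0\end{bmatrix}-
\begin{bmatrix}0&A&B\\A^\hh&0&C^\hh\\B^\hh&C&D+D^\hh\end{bmatrix}.
\end{equation}
The perturbations considered in \cite{MehV21} keep this pencil even and keep the
last block row and column of its first coefficient zero. The zero blocks that
they destroy therefore lie in the leading part $s\E-\A$, where
\[
\E:=\begin{bmatrix}0&E\\-E&0\end{bmatrix},\qquad
\A:=\begin{bmatrix}0&A\\A^\hh&0\end{bmatrix}.
\]
We denote the perturbed leading part by $s\tE-\tA$, with
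\begin{equation}\label{pert}
\tE=\E+\Delta_\E,\quad \tA=\A+\Delta_\A,\quad
\Delta_\E=-\Delta_\E^\hh,\quad \Delta_\A=\Delta_\A^\hh,\quad
\epsilon:=\|[\,\Delta_\E,\ \Delta_\A\,]\|_2 .
\end{equation}

\subsection{Restoring the block structure}
\begin{definition}\label{def:rest}
A \emph{restoring congruence} is an invertible matrix
\begin{equation}\label{Z}
Z=\begin{bmatrix}I&Y_{12}\\Y_{21}&I\end{bmatrix}\quad\text{such that}\quad
Z^\hh(s\tE-\tA)Z=\begin{bmatrix}0&sE_Z-A_Z\\-sE_Z^\hh-A_Z^\hh&0\end{bmatrix}
\end{equation}
for some stable pencil $sE_Z-A_Z$.
\end{definition}
The matrix $\diag(Z,I_m)$ then restores the block pattern of \eqref{full}. It
changes the perturbed port matrices $\widetilde B$, $\widetilde C$ by
$Y_{21}^\hh\widetilde C^\hh$ and $\widetilde B^\hh Y_{12}$. This is the main step
of the procedure in \cite{MehV21}. A second step, which we do not study, makes
$E_Z$ Hermitian.

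The linearized equations for $Y_{21}$ and $Y_{12}$ involve the map
\[
K_{E,A}(X,X'):=(EX-X'E,\ AX+X'A^\hh)
\]
and the map $K_{E,A^\hh}$. Up to signs, these are the matrices $K_1$ and $K_2$ of
\cite{MehV21}. With the Frobenius norm on pairs of matrices, let
\[
\sep(E,A):=\min\{\sigma_{\min}(K_{E,A}),\ \sigma_{\min}(K_{E,A^\hh})\}.
\]
We refer to $1/\sep(E,A)$ as the condition number of the restoration. It is
proved in \cite{MehV21} that the zero blocks can be restored when
$\|(\Delta_\E,\Delta_\A)\|_F$ is below a fixed fraction of $\sep(E,A)$, and that
$\|(Y_{12},Y_{21})\|_F$ is then at most a constant times the quotient of these two
numbers.

\subsection{Stability radii}\label{sec:radii}
The stability radii of $sE-A$ under perturbations of both matrices, and of $A$
alone, are
\[
\rho=\rho(E,A):=\inf_{\omega\in\mathbb R}
\frac{\sigma_{\min}(A-\imath\omega E)}{\sqrt{1+\omega^2}},\qquad
\rho_0:=\min_{\omega\in\mathbb R}\sigma_{\min}(A-\imath\omega E).
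\]
They satisfy $0<\rho\le\min\{\rho_0,\sigma_{\min}(E)\}$, and they do not change
when $A$ is replaced by $A^\hh$. In \cite[Section~2.1]{MehV21} it is shown that
\begin{equation}\label{upper}
\sep(E,A)\le\sqrt2\,\rho ,
\end{equation}
and the right-hand side is proposed as an estimate of the left-hand side, with
support from experiments. A bound for $Z$, however, requires the opposite
inequality, which is false for general stable pencils. If $E=I$ and $A$ is a
Jordan block of order $n$ with eigenvalue $-d\to0$, then $\rho$ is of order
$d^{\,n}$, while the solution of $AX+XA^\hh=-I$ is of order $d^{\,1-2n}$. Hence
$\sep(E,A)=\mathcal O(\rho^{2-1/n})$. These pencils are not dissipative for
$n\ge2$, which leads to three questions.
\begin{enumerate}
\item Up to which size of the perturbation does a restoring congruence exist?
\item For a pH system, can it be bounded in that whole range by a function of
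the ratio between the perturbation and the stability radius? What is the best
such function?
\item For a pH system, is $\sep(E,A)$ comparable to $\rho$?
\end{enumerate}
The answer to the first question is $\rho$, or $\rho_0$ if $\Delta_\E=0$
(Theorem~\ref{thm:range}). Our main result, Theorem~\ref{thm:main}, answers the
second question. If $\Delta_\E=0$ and $\gamma=\epsilon/\rho_0<1$, then
\[
\|Y_{ij}\|_E\le\tan(2\arctan\gamma),\qquad\text{and}\qquad
\|Y_{ij}\|_2\le\tan\frac{\pi\gamma}{2}\quad\text{if }E=I,
\]
and both functions are optimal. If $\Delta_\E\ne0$, there is no bound that depends
on $\epsilon/\rho$ only, even for $E=I$ (Section~\ref{ex:log}). For such
perturbations Theorem~\ref{thm:frob} gives a bound in the Frobenius norm. It also
answers the third question: the two quantities are comparable up to a factor of
order $\sqrt{\kappa(E)}$, and this factor can occur.

The block columns of $Z$ span deflating subspaces, so these are subspace
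perturbation theorems. The bounds of Stewart \cite{Ste73} and of Karow and
Kressner \cite{KarK14} for non-normal problems are expressed by a separation, and
they ask for a perturbation that is small compared with it. The sharp
trigonometric bounds of Davis and Kahan \cite{DavK70}, and their extension to
indefinite inner products in \cite{AlbMT10}, concern self-adjoint diagonal
blocks. Accretive blocks with a self-adjoint coupling are treated in
\cite{LanT01}. For pH systems, backward errors of single eigenpairs are computed
in \cite{MehMS18} and structured stability radii in \cite{BenMPS26}.

Closest to our main result are some estimates for semigroups. For $E=I$ and
dissipative $A$, Wei \cite{Wei21} proved
$\|e^{tA}\|_2\le e^{\pi/2-\rho_0t}$, and Helffer and Sj\"ostrand \cite{HelS21}
generalized this bound. From them we take the idea of applying the resolvent
bound to a trajectory multiplied by an optimized cutoff function. For general
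$E$, the first order term $2\gamma$ of our bound is the dissipative form of
Kato's smoothness estimate \cite{Kat66}. To our knowledge, the two sharp nonlinear
bounds and the exponent $3/2$ are new.

Section~\ref{sec:main} contains the existence theorem and the bounds. The examples
in Section~\ref{sec:examples} prove their sharpness, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Existence and size of the restoring congruence}\label{sec:main}
We begin with a standard description of $Z$.

\begin{lemma}\label{lem:defl}
Let $\tE$ be invertible and let $s\tE-\tA$ have no imaginary eigenvalue. Let $\U$
and $\V$ be the invariant subspaces of $\tE^{-1}\tA$ for the left and the right
half plane. Then both have dimension $n$, and $U^\hh\tE U=U^\hh\tA U=0$ for any
basis $U$ of either of them. A matrix $Z$ of the form \eqref{Z} is a restoring
congruence if and only if its first block column spans $\V$ and its second spans
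$\U$.
\end{lemma}
\begin{proof}
Write $\tA U=\tE U\Lambda$ and $M:=U^\hh\tE U=-M^\hh$. Since
$M\Lambda=U^\hh\tA U$ is Hermitian, we have $M\Lambda+\Lambda^\hh M=0$, and so
$M=0$. As $\tE$ is invertible, both dimensions are at most $n$, and their sum is
$2n$. If $Z=[V,\ U]$ with bases of $\V$ and $\U$, then $Z$ is invertible and
\eqref{Z} holds with the stable pencil $V^\hh\tE U(sI-\Lambda)$. Conversely,
\eqref{Z} implies
$Z^{-1}\tE^{-1}\tA Z=\diag(-E_Z^{-\hh}A_Z^\hh,\ E_Z^{-1}A_Z)$.
\end{proof}

Interchanging the two block rows and columns and replacing $s$ by $-s$ turns
$s\E-\A$ into the pencil that belongs to $(E,A^\hh)$. This preserves the norms of
the perturbation and exchanges the roles of $\U$ and $\V$, hence of $Y_{12}$ and
$Y_{21}$. It is therefore enough to prove our statements for $\U$ and $Y_{12}$.

\subsection{The range of admissible perturbations}
We study $\U$ by means of trajectories. For $p,q\in H^1$ we always write
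\[
f:=E\dot q-Aq,\qquad g:=-E\dot p-A^\hh p .
\]
Each vector in $\U$ is the initial value of an exponentially decaying solution
$z=\left[\begin{smallmatrix}p\\q\end{smallmatrix}\right]$ of $\tE\dot z=\tA z$,
and such a \emph{stable trajectory} satisfies
\begin{equation}\label{traj}
\begin{bmatrix}f\\g\end{bmatrix}=\E\dot z-\A z=\Delta_\A z-\Delta_\E\dot z .
\end{equation}

\begin{lemma}\label{lem:half}
Let $p,q\in H^1$ and $q(0)=0$. Then
\[
\|f\|\ge\max\{\rho\|q\|_1,\ \rho_0\|q\|\},\qquad
\|g\|\ge\max\{\rho\|p\|_1,\ \rho_0\|p\|,\ \sqrt2\rho\,|p(0)|\}.
\]
\end{lemma}
\begin{proof}
For $t<0$ put $q(t)=0$ and $p(t)=\exp(-tE^{-1}A^\hh)p(0)$. By stability the
extended functions lie in $H^1(\mathbb R)$, and $f=g=0$ for $t<0$. Their Fourier
transforms satisfy $\hat f=-(A-\imath\omega E)\hat q$ and
$\hat g=-(A-\imath\omega E)^\hh\hat p$. Plancherel's theorem gives the first four
bounds, even with the norms taken over $\mathbb R$. The last one follows since
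$|p(0)|^2\le\int(|p|^2+|\dot p|^2)\,dt$ on each of the two half lines.
\end{proof}

The next theorem does not need dissipativity. Its statements about $\rho_0$ are
variants of the classical descriptions of this radius by Hamiltonian matrices and
Riccati equations \cite{Bye88,HinP86}.

\begin{theorem}\label{thm:range}
Let $E>0$, let $sE-A$ be stable, and consider perturbations \eqref{pert}.
\begin{enumerate}
\item[\rm(i)] If $\epsilon<\rho$, then there is exactly one restoring congruence,
and
\begin{equation}\label{crude}
\max\{\|Y_{12}\|_2,\|Y_{21}\|_2\}\le
\frac{\epsilon}{\sqrt2(\rho-\epsilon)}
\Big(1+\frac{\|E+A\|_2}{\sqrt2\rho}\Big).
\end{equation}
\item[\rm(ii)] If $\Delta_\E=0$ and $\epsilon<\rho_0$, then there is exactly one
restoring congruence.
\item[\rm(iii)] For each $\epsilon>\rho$ there is a perturbation, with
$[\,\Delta_\E,\ \Delta_\A\,]$ of rank one and norm $\epsilon$, for which no
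congruence of $s\tE-\tA$ has a zero $n\times n$ diagonal block. If
$\epsilon>\rho_0$, one can take $\Delta_\E=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\sigma_{\min}(\E)\ge\rho$,
$\sigma_{\min}(\A-\imath\omega\E)=\sigma_{\min}(A-\imath\omega E)$, and
$\|\Delta_\A-\imath\omega\Delta_\E\|_2\le\epsilon\sqrt{1+\omega^2}$, where the
square root can be omitted if $\Delta_\E=0$. So Lemma~\ref{lem:defl} applies in
(i) and (ii). It remains to show that $\U$ is a graph $p=Y_{12}q$.

(i) Take a stable trajectory and put $\phi:=(\|f\|^2+\|g\|^2)^{1/2}$ and
$q^\circ(t):=\exp(tE^{-1}A)q(0)$. By \eqref{traj}, and by Lemma~\ref{lem:half}
applied to $p$ and $q-q^\circ$,
\[
\phi\le\epsilon\|z\|_1\le\epsilon\big(\|q^\circ\|_1+\phi/\rho\big),
\qquad\text{so}\qquad
|p(0)|\le\frac{\phi}{\sqrt2\rho}\le
\frac{\epsilon\,\|q^\circ\|_1}{\sqrt2(\rho-\epsilon)} .
\]
The same lemma, applied to $q^\circ-e^{-t}q(0)$, gives
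$\|q^\circ\|_1\le(1+\|E+A\|_2/(\sqrt2\rho))|q(0)|$. Hence $\U$ is a graph and
\eqref{crude} holds.

(ii) A stable trajectory with $q(0)=0$ satisfies
$\rho_0\|z\|\le\phi\le\epsilon\|z\|$, so it vanishes.

(iii) Choose $\omega$ with
$\sigma:=\sigma_{\min}(A-\imath\omega E)<\epsilon\sqrt{1+\omega^2}$. The
eigenvalues of the Hermitian matrix $\A-\imath\omega\E$ are the singular values of
$A-\imath\omega E$ and their negatives. Let $v$ be a unit eigenvector for
$-\sigma$, and set $\Delta_\A:=\epsilon vv^\hh/\sqrt{1+\omega^2}$,
$\Delta_\E:=\imath\omega\Delta_\A$. Then $\tA-\imath\omega\tE$ has $n+1$ positive
eigenvalues, so its quadratic form cannot vanish on a subspace of dimension $n$.
For $\epsilon>\rho_0$, choose $\omega$ with $\sigma=\rho_0$ and take
$\Delta_\A:=\epsilon vv^\hh$, $\Delta_\E:=0$.
\end{proof}

Since the perturbations in (iii) have rank one, the thresholds are the same in the
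Frobenius norm. The bound \eqref{crude} grows like $\rho^{-2}$, and we will see
how dissipativity reduces this growth.

\subsection{The worst perturbation of the constant coefficient}
For $0<\epsilon<\rho_0$, let $Y_\epsilon$ be the block $Y_{12}$ that belongs to
$\Delta_\E=0$, $\Delta_\A=\epsilon I_{2n}$. We define
\[
\Ric_\epsilon(Y):=Y^\hh A+A^\hh Y+\epsilon(I+Y^\hh Y),\qquad
\I_\epsilon(q):=\epsilon\|q\|^2-\epsilon^{-1}\|E\dot q-Aq\|^2 .
\]
By Lemma~\ref{lem:defl}, $EY_\epsilon$ is Hermitian and
$\Ric_\epsilon(Y_\epsilon)=0$. The following lemma is an instance of the usual
completion of squares for Riccati equations \cite{Wil71}.

\begin{lemma}\label{lem:worst}
Let $0<\epsilon<\rho_0$.
\begin{enumerate}
\item[\rm(i)] We have
$x^\hh EY_\epsilon x=\max\{\I_\epsilon(q):q\in H^1,\ q(0)=x\}$ and
$EY_\epsilon>0$. In particular, $\|Y_\epsilon\|_E$ is the least $\tau$ with
$EY_\epsilon\le\tau E$.
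\item[\rm(ii)] If $EY$ is Hermitian and $\Ric_\epsilon(Y)\le0$, then
$EY_\epsilon\le EY$.
\item[\rm(iii)] If $\Delta_\E=0$ and $\|\Delta_\A\|_2\le\epsilon$, then
$\|Y_{12}\|_E\le\|Y_\epsilon\|_E$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $EY$ is Hermitian, then $\frac{d}{dt}q^\hh EYq=2\Re\,(Yq)^\hh(Aq+f)$.
Integration gives
\[
\I_\epsilon(q)=q(0)^\hh EYq(0)+\int_0^\infty q^\hh\Ric_\epsilon(Y)q\,dt
-\epsilon^{-1}\|f-\epsilon Yq\|^2 .
\]
The stable trajectories for $\Delta_\A=\epsilon I$ satisfy
$f=\epsilon p=\epsilon Y_\epsilon q$. This proves the formula in (i), and then
(ii). Positive definiteness follows by choosing $q$ with $f=0$.

For (iii), let $\tau:=\|Y_\epsilon\|_E$ and $W_\epsilon:=Y_\epsilon^{-1}$. Then
$EW_\epsilon=E(EY_\epsilon)^{-1}E\ge\tau^{-1}E$ and
\begin{equation}\label{dual}
AW_\epsilon+W_\epsilon^\hh A^\hh+\epsilon(I+W_\epsilon^\hh W_\epsilon)=0 .
\end{equation}
Consequently
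\[
-\frac{d}{dt}\,p^\hh EW_\epsilon p=2\Re\,(W_\epsilon p)^\hh(A^\hh p+g)
\le\epsilon^{-1}|g|^2-\epsilon|p|^2 .
\]
A stable trajectory for $\Delta_\A$ satisfies
$\|f\|^2+\|g\|^2\le\epsilon^2(\|p\|^2+\|q\|^2)$ by \eqref{traj}. Hence
\[
\tau^{-1}p(0)^\hh Ep(0)\le\epsilon^{-1}\|g\|^2-\epsilon\|p\|^2
\le\I_\epsilon(q)\le\tau\,q(0)^\hh Eq(0),
\]
where $q(0)$ is arbitrary and $p(0)=Y_{12}q(0)$.
\end{proof}

\subsection{Sharp bounds for dissipative pencils}
The number $\arctan\|Y_{12}\|_E$ is the largest principal angle, in the inner
product $\diag(E,E)$, between $\U$ and its unperturbed position. The same holds
for $Y_{21}$ and $\V$. We can now bound these angles.

\begin{theorem}\label{thm:main}
Let $E>0$ and let $sE-A$ be stable and dissipative. Let $\Delta_\E=0$, let
$\Delta_\A$ be Hermitian, and let $\gamma:=\|\Delta_\A\|_2/\rho_0<1$. Then the
restoring congruence satisfies
\begin{equation}\label{halfangle}
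\max\{\|Y_{12}\|_E,\|Y_{21}\|_E\}\le\frac{2\gamma}{1-\gamma^2}
=\tan(2\arctan\gamma).
\end{equation}
If $E=I$, then
\begin{equation}\label{pihalf}
\max\{\|Y_{12}\|_2,\|Y_{21}\|_2\}\le\tan\frac{\pi\gamma}{2}.
\end{equation}
For every $\gamma\in(0,1)$, the bound \eqref{halfangle} is best possible already
for $n=2$, and \eqref{pihalf} is the best bound that is valid for all $n$.
\end{theorem}
\begin{proof}
Sharpness is proved in Sections~\ref{ex:transport} and~\ref{ex:two}. By
Lemma~\ref{lem:worst}\,(iii), it suffices to bound $\|Y_\epsilon\|_E$ for
$\epsilon=\gamma\rho_0>0$.

\emph{Proof of \eqref{halfangle}.} Take $r\in(\epsilon,\rho_0)$ and set
\[
\beta:=\frac{\epsilon}{r},\qquad \mu:=\frac{1+\beta^2}{2\beta},\qquad
c:=\frac{1-\beta^2}{2\beta},\qquad W:=\mu W_r+cI ,
\]
where $W_r=Y_r^{-1}$. Note that $1+c^2=\mu^2$ and $1-\beta\mu=\beta c>0$. From
\eqref{dual}, with $r$ in place of $\epsilon$, and from $A+A^\hh\le0$ we obtain
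\begin{align*}
AW+W^\hh A^\hh+\epsilon(I+W^\hh W)
&\le-r\mu\big[(1-\beta\mu)(I+W_r^\hh W_r)-\beta c(W_r+W_r^\hh)\big]\\
&=-\epsilon\mu c\,(I-W_r)^\hh(I-W_r)\le0 .
\end{align*}
The matrix $EW$ is Hermitian and $EW\ge cE$. Thus $Y:=W^{-1}$ satisfies
$\Ric_\epsilon(Y)\le0$ and $EY=E(EW)^{-1}E\le c^{-1}E$.
Lemma~\ref{lem:worst}\,(ii) gives $\|Y_\epsilon\|_E\le2\beta/(1-\beta^2)$, and we
let $r\to\rho_0$.

\emph{Proof of \eqref{pihalf}.} Let $\ell:=\pi/(2\rho_0)$. For $0<t<\ell$ define
\[
a:=\epsilon\tan\big(\epsilon(\ell-t)\big),\quad k:=\rho_0\cot(\rho_0t),\quad
\chi:=\frac{\sin(\rho_0t)}{\cos(\epsilon(\ell-t))},\quad
w:=a-\gamma^2k\chi^2 ,
\]
and put $a=w=0$, $\chi=1$ for $t\ge\ell$. Then $\chi$ and $w$ extend to bounded
Lipschitz functions on $[0,\infty)$, with $\chi(0)=0$ and
$w(0)=\epsilon\tan(\pi\gamma/2)$. In terms of $u:=\ell-t\in[0,\ell]$ we have
\[
0\le\chi=\frac{\cos(\rho_0u)}{\cos(\epsilon u)}\le1,\qquad
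w=\frac{\epsilon^2}{2\cos^2(\epsilon u)}
\Big(\frac{\sin(2\epsilon u)}{\epsilon}-\frac{\sin(2\rho_0u)}{\rho_0}\Big)\ge0,
\]
because $\sin(x)/x$ decreases on $[0,\pi]$.

Let $q\in H^1$ and $f=\dot q-Aq$. On $(0,\ell)$ we have
$\dot a=-\epsilon^2-a^2$ and $\dot\chi=(k-a)\chi$, and the derivative of
$b:=k\chi^2$ is $\dot b=(k^2-2ka-\rho_0^2)\chi^2$. Expanding the squares
therefore shows that
\begin{align*}
\epsilon^2|q|^2-|f|^2+\dot a|q|^2+2a\,\Re\,q^\hh f&=-|f-aq|^2,\\
|\dot\chi q+\chi f|^2-\rho_0^2|\chi q|^2-\dot b|q|^2-2b\,\Re\,q^\hh f
&=\chi^2|f-aq|^2 .
\end{align*}
Adding $\gamma^2$ times the second identity to the first, we get
\begin{multline}\label{key}
\big[\epsilon^2|q|^2-|f|^2\big]
+\gamma^2\big[|\dot\chi q+\chi f|^2-\rho_0^2|\chi q|^2\big]
+\big[\dot w|q|^2+2w\,\Re\,q^\hh f\big]\\
=-(1-\gamma^2\chi^2)|f-aq|^2\le0 .
\end{multline}
This also holds for $t>\ell$, where both sides equal $-(1-\gamma^2)|f|^2$.

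We integrate \eqref{key} over $(0,\infty)$. The function $\chi q$ vanishes at
$t=0$, and $(\frac{d}{dt}-A)(\chi q)=\dot\chi q+\chi f$. So the integral of the
second bracket is nonnegative by Lemma~\ref{lem:half}. Since $w\ge0$ and
$A+A^\hh\le0$, the third bracket is at least $\frac{d}{dt}(w|q|^2)$, and its
integral is at least $-w(0)|q(0)|^2$. It follows that
$\I_\epsilon(q)\le\tan(\pi\gamma/2)\,|q(0)|^2$, and Lemma~\ref{lem:worst}\,(i)
completes the proof.
\end{proof}

\begin{remark}{\rm
If $E=I$ and $A$ is Hermitian, then the Riccati equation decouples, and the worst
angle is $\frac12\arcsin\gamma$, as in the $\sin2\theta$ theorem of \cite{DavK70}.
The worst angles for Hermitian matrices, dissipative matrices and dissipative
pencils are thus
\[
\tfrac12\arcsin\gamma\ \le\ \tfrac{\pi}{2}\gamma\ \le\ 2\arctan\gamma .
\]
Choosing $f=0$ in Lemma~\ref{lem:worst}\,(i) and letting $\gamma\to0$ in
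\eqref{pihalf}, we also find
$\int_0^\infty|e^{tA}x|^2dt\le\frac{\pi}{2\rho_0}|x|^2$. Integrating the square of
$\min\{1,e^{\pi/2-\rho_0t}\}$, which is the bound from \cite{Wei21}, gives
$\pi+1$ in place of $\pi$.}
\end{remark}

\subsection{Perturbations of both coefficients}
We use the matrix-valued von Neumann inequality, see \cite{Pau02}, in the half
plane form that results from a Cayley transformation. If $T+T^\hh\le0$, and if
$\Phi=[\Phi_{ij}]$ is a rational matrix function with no pole in $\Re s\le0$ or at
infinity, then the block matrix $\Phi(T):=[\Phi_{ij}(T)]$ satisfies
$\|\Phi(T)\|_2\le\sup_{\omega}\|\Phi(\imath\omega)\|_2$. In the next lemma only
one of the two pencils has to be dissipative, which allows the other one to be
perturbed.

\begin{lemma}\label{lem:sylv}
Let $sE-A$ be dissipative and let $s\hat E-\hat A$ be any stable pencil. If
$\hat EX-X'E=M_1$ and $\hat AX+X'A^\hh=M_2$, then
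\[
\|X\|_F\le\frac{\sqrt{\kappa(E)}}{\rho(\hat E,\hat A)}\,\|(M_1,M_2)\|_F .
\]
\end{lemma}
\begin{proof}
Put $T:=E^{-1/2}A^\hh E^{-1/2}$, $\hat X:=XE^{-1/2}$ and
$\hat M_j:=M_jE^{-1/2}$. Eliminating $X'$ gives
$\hat A\hat X+\hat E\hat XT=\hat M_1T+\hat M_2$. Up to the ordering of the
entries, this says that
\[
\vect(\hat X)=\Phi(T^{\mathsf T})
\begin{bmatrix}\vect(\hat M_1)\\ \vect(\hat M_2)\end{bmatrix},\qquad
\Phi(s):=(\hat A+s\hat E)^{-1}[\,sI,\ I\,].
\]
The Hermitian part of $T^{\mathsf T}$ is negative semidefinite. The function $\Phi$ has
all its poles in $\Re s>0$, and
$\sup_\omega\|\Phi(\imath\omega)\|_2=1/\rho(\hat E,\hat A)$. Hence
$\|\hat X\|_F\le\|(\hat M_1,\hat M_2)\|_F/\rho(\hat E,\hat A)$. Removing the
factors $E^{-1/2}$ costs at most $\sqrt{\kappa(E)}$.
\end{proof}

The singular values of $\Sigma_{ij}:=Y_{ij}(I+Y_{ij}^\hh Y_{ij})^{-1/2}$ are the
sines of the Euclidean principal angles by which $\U$ and $\V$ have moved.

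\begin{theorem}\label{thm:frob}
Let $E>0$ and let $sE-A$ be stable and dissipative. Then
\begin{equation}\label{sep}
\frac{\rho^{3/2}}{\sqrt{2\|E\|_2}}\le\frac{\rho}{\sqrt{2\kappa(E)}}
\le\sep(E,A)\le\sqrt2\,\rho .
\end{equation}
For every perturbation \eqref{pert} with $\epsilon<\rho$, the restoring congruence
satisfies
\begin{equation}\label{sin}
\|(\Sigma_{12},\Sigma_{21})\|_F\le\eta:=
\frac{\sqrt{\kappa(E)}}{\rho-\epsilon}\,\|(\Delta_\E,\Delta_\A)\|_F ,
\end{equation}
and hence $\|(Y_{12},Y_{21})\|_F\le\eta/\sqrt{1-\eta^2}$ if $\eta<1$.

For $E=I$, both constants in $\rho/\sqrt2\le\sep(I,A)\le\sqrt2\rho$ are the best
ones valid for all $n$. For general $E$, neither the exponent $3/2$ of $\rho$ nor
the exponent $1/2$ of $\kappa(E)$ in \eqref{sep} can be lowered, even for $n=2$.
\end{theorem}
\begin{proof}
Sharpness is proved in Sections~\ref{ex:transport} and~\ref{ex:osc}. The first
inequality in \eqref{sep} follows from $\rho\le\sigma_{\min}(E)$, and the last one
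is \eqref{upper}. If $K_{E,A}(X,X')=(M_1,M_2)$, then
$K_{E,A}(X'^\hh,X^\hh)=(-M_1^\hh,M_2^\hh)$. Lemma~\ref{lem:sylv} with
$(\hat E,\hat A)=(E,A)$ thus bounds both $\|X\|_F$ and $\|X'\|_F$ by
$\sqrt{\kappa(E)}\,\|(M_1,M_2)\|_F/\rho$. The same argument applies to $A^\hh$,
which gives the middle inequality.

To prove \eqref{sin}, let
$U=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$ be an orthonormal
basis of $\U$. An orthonormal basis of $\U^\perp$ is
\[
Q=\begin{bmatrix}Q_1\\Q_2\end{bmatrix}:=
\begin{bmatrix}I\\-Y_{12}^\hh\end{bmatrix}(I+Y_{12}Y_{12}^\hh)^{-1/2},
\qquad\text{with}\quad\|Q_2\|_F=\|\Sigma_{12}\|_F .
\]
By Lemma~\ref{lem:defl} we can write $(s\tE-\tA)U=Q(s\hat E-\hat A)$ with a stable
pencil $s\hat E-\hat A$. Since $U$ and $Q$ are isometries,
\[
\sigma_{\min}(\hat A-\imath\omega\hat E)\ge\sigma_{\min}(\tA-\imath\omega\tE)
\ge(\rho-\epsilon)\sqrt{1+\omega^2},
\]
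so that $\rho(\hat E^\hh,\hat A^\hh)=\rho(\hat E,\hat A)\ge\rho-\epsilon$. Let
$\Delta^\E_2$ and $\Delta^\A_2$ be the second block rows of $\Delta_\E$ and
$\Delta_\A$. The conjugate transposes of the second block rows of $\tE U=Q\hat E$
and $\tA U=Q\hat A$ read
\[
\hat E^\hh Q_2^\hh+U_1^\hh E=(\Delta_2^\E U)^\hh,\qquad
\hat A^\hh Q_2^\hh-U_1^\hh A=(\Delta_2^\A U)^\hh .
\]
We apply Lemma~\ref{lem:sylv} to $sE-A^\hh$ and $s\hat E^\hh-\hat A^\hh$, with
$X=Q_2^\hh$ and $X'=-U_1^\hh$. This yields
\[
\|\Sigma_{12}\|_F\le\frac{\sqrt{\kappa(E)}}{\rho-\epsilon}\,
\|(\Delta_2^\E,\Delta_2^\A)\|_F .
\]
By symmetry, $\Sigma_{21}$ obeys the same bound with the first block rows. Adding
the squares gives \eqref{sin}.
\end{proof}

\section{Extremal examples}\label{sec:examples}
All pencils in this section are stable and dissipative. Each of them belongs to a
pH system, for instance the one with $B=C=D=I$.

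\subsection{A discretized transport equation}\label{ex:transport}
Let $E=I$ and $A=L-I$, where $L$ is the $n\times n$ lower shift matrix. The entries
of $(\imath\omega I-A)^{-1}=\sum_{k\ge0}(1+\imath\omega)^{-k-1}L^k$ are bounded in
modulus by those of $(1+\omega^2)^{-1/2}(I-L)^{-1}$. Therefore
\[
\rho=\rho_0=\sigma_{\min}(I-L)=2\sin\frac{\pi}{4n+2},\qquad n\rho_0\to\frac\pi2 .
\]
Fix $\gamma,\delta\in(0,1)$ and a smooth real function $h\neq0$ with support in
$(0,\delta)$.

We first show that \eqref{pihalf} is sharp. The matrix $Y_\epsilon$ does not change
if $A$ and $\epsilon$ are both multiplied by $n$. We may thus work with $nA$ and
$\epsilon=n\gamma\rho_0\to\alpha:=\pi\gamma/2$. Let
$\varphi(\xi):=\cos(\alpha(1-\xi))$ and
\[
q_j(t):=n^{-1/2}\,h(j/n-t)\,\varphi(j/n),\qquad j=1,\dots,n .
\]
This expression vanishes for $j=0$ and for $t\ge1$. By Taylor's theorem,
\[
f_j=\dot q_j+n(q_j-q_{j-1})
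=n^{-1/2}\big(h(j/n-t)\varphi'(j/n)+\mathcal O(1/n)\big)
\]
uniformly in $j$ and $t$. As $n\to\infty$, the Riemann sums give
$|q(0)|^2\to\int h^2\varphi^2$ and
\[
\I_\epsilon(q)\to\int_0^\delta h(\zeta)^2\int_\zeta^1
\big(\alpha\varphi^2-\alpha^{-1}\varphi'^2\big)\,d\xi\,d\zeta
=\int_0^\delta h(\zeta)^2\varphi(\zeta)^2\tan\big(\alpha(1-\zeta)\big)\,d\zeta .
\]
Lemma~\ref{lem:worst}\,(i) shows that
$\liminf\|Y_\epsilon\|_2\ge\tan(\alpha(1-\delta))$. Since $\delta$ is arbitrary,
$\|Y_\epsilon\|_2\to\tan(\pi\gamma/2)$.

The same family shows that the constants in \eqref{sep} are sharp for $E=I$. For
$n=1$ we have $\rho=1$ and $\sep(I,A)=\sqrt2$. For large $n$ take
$X_{jk}:=h((j-k)/n)\sin(\pi k/(2n))$, which vanishes for $j=0$ and for $k=0$. Then
$K_{I,A}(X,X)=(0,AX+XA^\hh)$ and
\[
n(AX+XA^\hh)_{jk}=-\tfrac\pi2\,h\big((j-k)/n\big)\cos\big(\pi k/(2n)\big)
+\mathcal O(1/n).
\]
For $0<\zeta<\delta$, the integrals of $\sin^2(\pi\xi/2)$ and of $\cos^2(\pi\xi/2)$
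over $(0,1-\zeta)$ are both $\frac12+\mathcal O(\delta)$. Hence
$n\|AX+XA^\hh\|_F/\|X\|_F$ tends to $\frac\pi2+\mathcal O(\delta)$. Together with
\eqref{sep} this gives $\sep(I,A)/\rho\to1/\sqrt2$.

\subsection{A slow state that feeds a fast one}\label{ex:two}
For $a>0$ let
\[
E=\begin{bmatrix}a^3&0\\0&1\end{bmatrix},\qquad
A=\begin{bmatrix}-a^2&0\\2a&-1\end{bmatrix},\qquad
A+A^\hh=-2\begin{bmatrix}a\\-1\end{bmatrix}\begin{bmatrix}a&-1\end{bmatrix}.
\]
The entries of $(\imath\omega E-A)^{-1}$ are bounded in modulus by those of
$-A^{-1}=\left[\begin{smallmatrix}a^{-2}&0\\2/a&1\end{smallmatrix}\right]$. So
$\rho_0\to1$ and $\epsilon=\gamma\rho_0\to\gamma$ as $a\to\infty$. With
$b:=2/(1-\gamma^2)$ we take
\[
q(t):=e^{-t/a}\begin{bmatrix}a^{-3/2}\\ b\,a^{-1/2}\end{bmatrix},
\qquad\text{so that}\qquad
f(t)=e^{-t/a}a^{-1/2}\begin{bmatrix}0\\ b-2-b/a\end{bmatrix}.
\]
Then $q(0)^\hh Eq(0)=1+b^2/a\to1$ and
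\[
\I_\epsilon(q)\to\frac12\Big(\gamma b^2-\frac{(b-2)^2}{\gamma}\Big)
=\frac{2\gamma}{1-\gamma^2}.
\]
By Lemma~\ref{lem:worst}\,(i), the bound \eqref{halfangle} is sharp. In particular,
\eqref{pihalf} does not extend to descriptor systems.

\subsection{An oscillator with a small mass}\label{ex:osc}
For $0<\nu\le\frac12$ and $r:=\sqrt{2\nu}$ let
\[
E=\begin{bmatrix}1&0\\0&\nu\end{bmatrix},\qquad
A=\begin{bmatrix}0&1\\-1&-r\end{bmatrix},\qquad
X:=\imath\begin{bmatrix}0&-\nu\\1&-r\end{bmatrix}.
\]
Here $\|E\|_2=1$ and $\kappa(E)=1/\nu$. We have
\[
|\det(A-\imath\omega E)|=\sqrt{1+\nu^2\omega^4}
\ge\frac{\nu(1+\omega^2)}{\sqrt{1+\nu^2}},\qquad
\|A-\imath\omega E\|_2\le2+|\omega|\le\sqrt{5(1+\omega^2)} .
\]
The quotient of the two left-hand sides is $\sigma_{\min}(A-\imath\omega E)$, and
so $\frac25\nu\le\rho\le\nu$. Direct multiplication gives
\[
EX-X^\hh E=\diag(0,-2\imath\nu r),\qquad AX+X^\hh A^\hh=0 .
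\]
Since $\|(X,X^\hh)\|_F\ge\sqrt2$, we conclude that
\[
\sep(E,A)\le2\nu^{3/2}\le\min\Big\{8\rho^{3/2},\ \frac{5\rho}{\sqrt{\kappa(E)}}\Big\}.
\]
Both lower bounds in \eqref{sep} are therefore attained up to constant factors as
$\nu\to0$.

The loss occurs in the congruence itself. Let $\Delta_\A=0$, and let the only
nonzero block of $\Delta_\E$ be the leading one, $\diag(0,\imath\epsilon)$, with
$\epsilon<\rho$. Then the restoring congruence has $Y_{12}=0$ and
$Y_{21}=\epsilon X/(2\nu r)$, so that
$\|Y_{21}\|_2\ge\epsilon/(12\rho^{3/2})$. The example also shows that the range
$\epsilon<\rho$ in Theorem~\ref{thm:range} can exceed the range covered in
\cite{MehV21} by an arbitrarily large factor.

\subsection{Widely separated time scales}\label{ex:log}
Finally, we show that the assumption $\Delta_\E=0$ in Theorem~\ref{thm:main} is
needed even when $E=I$ and $A$ is Hermitian. Let $A=-\diag(a,a^2,\dots,a^n)$ with
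$a\ge1$, so that $\rho=1$, and let $0<\epsilon<1$. Let $M$ be the skew-symmetric
Toeplitz matrix with $M_{jk}=\epsilon/(\pi(k-j))$ for $j\neq k$. Its symbol is
bounded by $\epsilon$, so $\|M\|_2\le\epsilon$. For $\Delta_\E=\diag(-M,0)$ and
$\Delta_\A=0$, the restoring congruence is given by
\[
Y_{12}=0,\qquad (Y_{21})_{jk}=\frac{a^k}{a^j+a^k}\,M_{jk},
\]
because $Y_{21}-Y_{21}^\hh=M$ and $AY_{21}+Y_{21}^\hh A=0$. As $a\to\infty$, the
matrix $Y_{21}$ tends to the upper triangular part of $M$. This is the classical
example for the growth of triangular truncation \cite{KwaP70}. Testing with the
vector of all ones shows that the limit has 2-norm at least
$\epsilon(\ln n-1)/\pi$.

\section{Concluding remarks}\label{sec:conclusion}
For a stable system with $E>0$, the stability radius is the exact threshold for
the existence of a restoring congruence. For pH systems it also controls the size
of this congruence. Under perturbations of the constant coefficient, we found the
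optimal bounds up to the threshold, both for $E=I$ and, in the energy norm, for
arbitrary $E>0$. Under perturbations of both coefficients, the worst condition
number for $\|E\|_2=1$ is of order $\rho^{-1}$ for standard pH systems and of order
$\rho^{-3/2}$ for pH descriptor systems.

These results concern the congruence \eqref{Z} and the block pattern. We do not
claim that the restored system satisfies the semidefiniteness condition of a pH
system, or that it is the nearest system with the perturbed eigenvalues. We have
not treated singular $E$. We also do not know the best angle for a prescribed
bound on $\kappa(E)$, which by Theorem~\ref{thm:main} lies between $\pi\gamma/2$
and $2\arctan\gamma$.

\end{document}
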